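# The Exact Price of Clone-Robustness in Generative AI Arenas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Producers in an AI arena can improve their rank by submitting copies of a model. Hays, Li, Flanigan and Raghavan proposed a remedy, You-Rank-We-Rank (YRWR), and showed that it never increases the largest score error when producers order their own models correctly. We show that no clone-robust mechanism that publishes one ranking can extend this guarantee to the ranking itself, and we determine the loss exactly. Suppose that producers have up to $k$ models and are all truthful. The usual ranking orders a pair reliably once its quality gap is a large constant number of standard errors. If cloning may gain at most $\varepsilon$, the smallest gap that any mechanism can resolve with vanishing error is
$$\bigl(1-2^{\,1-\lceil 1/\varepsilon\rceil}+o(1)\bigr)\sqrt{2\log k}$$
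standard errors. The lower bound hides copies of a weak model among copies of a strong one, recursively. A new randomized mechanism matches it. YRWR has constant $1$, so it can be improved only by a fraction that is exponentially small in $1/\varepsilon$. For each fixed $k$, we also show that YRWR has the smallest error at every gap among mechanisms that share its incentive guarantee and are accurate on lists of two models.

## 1 Introduction

Generative AI arenas rank models by fitting a Bradley–Terry (BT) model to users' pairwise votes (Chiang et al., 2024). The fitted scores are noisy, so a producer who enters several copies of one model, or *clones*, can expect one of them to be ranked too high (Singh et al., 2025). Hays et al. (2026) formalized this problem and proposed YRWR. Each producer orders its own entries, and an entry's score is capped by the scores of those listed ahead of it. They give two guarantees. The gain from cloning vanishes in large arenas, whatever orders are reported. If the orders are truthful, the cap never increases the $\ell_\infty$ error of the scores.

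These results suggest that clone-robustness is free. However, the $\ell_\infty$ error is set by the unluckiest model, and it says little about whether a given pair is ordered correctly. If a producer has $k$ equally good models, YRWR passes the bad luck of each one to all those behind it. Most of them lose about $\sqrt{2\log k}$ standard errors. The status quo ranking has no such bias. This raises two questions:

1. Must a clone-robust mechanism rank the models of honest producers less accurately than the status quo does?
2. How much of YRWR's loss can be recovered by tolerating a gain of $\varepsilon$ from cloning?

**Approach and contributions.** We work in the model of Hays et al. and allow arbitrary randomized mechanisms. Call the *resolution* of a mechanism the infimum of those $\theta$ for which it orders pairs $\theta\sqrt{2\log k}$ standard errors apart with error tending to zero as $k$ grows.

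*A lower bound for every mechanism.* Section 3 shows that the resolution is at least the value in this table.

| Permitted gain $\varepsilon$ | $1$ | $[\frac12,1)$ | $[\frac13,\frac12)$ | $[\frac14,\frac13)$ | $\cdots$ | $0$ |
|---|---|---|---|---|---|---|
| Best resolution | $0$ (status quo) | $\frac12$ | $\frac34$ | $\frac78$ | $\cdots$ | $1$ (YRWR) |

Utilities lie in $[0,1]$, so $\varepsilon=1$ is no constraint. Every nontrivial guarantee, even $\varepsilon=0.99$, multiplies the votes needed to order a pair reliably by $\Omega(\log k)$. We also prove that YRWR is exactly optimal for each fixed $k$, under a mild accuracy condition. The loss relative to the status quo is already strict at $k=2$.

*A matching mechanism.* Section 4 gives the Halving mechanism, which interpolates between the status quo and YRWR with a random weight from $\{1,\frac12,\frac14,\dots\}$. It attains the table for every $\varepsilon>0$. It also matches our bound on the error probability below the threshold, apart from finitely many values of $\theta$.

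**Related work.** The model, YRWR and the incentive notion are due to Hays et al. (2026), and self-ranking was used earlier by Su (2021). Procaccia et al. (2025) study clones under heterogeneous preferences, and Shin et al. (2023) study replicated arms in bandits.

The closest lower bound we know is that of Hirota (2026), who hides one challenger among $K$ clones to show that estimating game-theoretic ratings takes $\Omega(\log K)$ votes per pair. That bound is purely statistical. Our task, ordering one fixed pair, has no logarithmic cost until incentives are imposed. The distribution of Dunnett (1955), which describes YRWR's error, is used by Yang and Chen (2026) to audit leaderboards for hidden selection.

Our proofs borrow three ideas. The second-moment calculation for sparse mixtures is due to Ingster (1997); see also Donoho and Jin (2004). Linear expansions of the BT estimator appear in Simons and Yao (1999) and Gao et al. (2023). That independent noise can turn a gap in means into stochastic dominance is shown by Pomatto et al. (2020). We prove the versions we need.

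## 2 Setup

**Producer actions.** Each producer owns some distinct models, which may have equal qualities. It submits an ordered *list* of *entries*, each a copy of one of its models. The order is its self-ranking. A list is *truthful* if it contains each model once, in nonincreasing order of quality. The *reduction* $\ell'$ of a list $\ell$ keeps the first copy of each model, in order, and appends any withheld models at the end.

**Pairwise voting.** There are $m$ entries in total. Entry $j$ has quality $R_j\in[-C/2,C/2]$, where $C>0$ is a known constant. Each pair receives $s$ independent votes, and $j$ wins a vote against $l$ with probability $\psi(R_j-R_l)$, where $\psi(x)=1/(1+e^{-x})$. Let $\widehat R$ be the maximum likelihood estimate. The *standard error* of entry $j$ is $\sigma_j=\sigma(R_j)$, where
$$\sigma(x)=\Bigl(s\sum_{l}\psi'(x-R_l)\Bigr)^{-1/2},\qquad \frac{2}{\sqrt{sm}}\le\sigma_j\le\bar\sigma:=\bigl(\psi'(C)\,sm\bigr)^{-1/2}.$$

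**Mechanisms.** A mechanism $G$ sees the votes and the owner and list position of each entry. It outputs one ranking $\succ$, possibly at random. It is not told which entries are clones or which leaderboards producers value. The status quo (SQ) ranks by $\widehat R_j$. YRWR ranks by
$$M_j=\min\{\widehat R_l:\ l=j\text{ or }l\text{ precedes }j\text{ in its list}\},$$
and breaks ties within a list by position.

**Utilities and leaderboards.** A leaderboard is a set $L$ of models. A producer wins $L$ if it owns the highest-ranked copy of a model in $L$. Utilities are convex combinations of wins, so it suffices to consider one leaderboard at a time. The *gain* of $\ell$ on $L$ is the probability of winning $L$ with $\ell$ minus that with $\ell'$, the other lists being fixed.

**Definition 2.1 (Cloneproofness).** Let $\mathrm{gain}_G(k)$ be the limit superior, as $m,s\to\infty$, of the largest gain of a list that withholds nothing, over all leaderboards and all arenas whose lists have length at most $k$. We call $G$ *$\varepsilon$-cloneproof* if $\mathrm{gain}_G(k)\le\varepsilon$ for every $k$. It is *strongly $\varepsilon$-cloneproof* if this remains true when $\ell$ may withhold models, with $\ell'$ also of length at most $k$.

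Theorem 4.1 of Hays et al., with list lengths bounded as in its proof, says that YRWR is strongly $0$-cloneproof. As in that theorem, clones may appear anywhere in a list.

**Definition 2.2 (Error curve).** Let $\mathrm{err}_G(k,\Delta)$ be the limit superior, as $m,s\to\infty$, of the largest value of $\Pr(j'\succ j)$, over all arenas whose lists are truthful and of length at most $k$, and all pairs with $R_j-R_{j'}\ge\Delta\sigma_j$. We call $G$ *consistent* if $\mathrm{err}_G(k,\Delta)\to0$ as $\Delta\to\infty$, for each $k$. With $\tau_k=\sqrt{2\log k}$, the *resolution* of $G$ is
$$\inf\{\theta>0:\ \mathrm{err}_G(k,\theta\tau_k)\to0\text{ as }k\to\infty\}.$$

The error curve is nondecreasing in $k$ and nonincreasing in $\Delta$, so finite resolution implies consistency. Throughout, $Z_0,Z_1,\dots$ are independent standard normals, with distribution function $\Phi$ and density $\phi$.

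## 3 The Cost of Clone-Robustness

We first record the error curves of the existing mechanisms. Let
$$d_k(\Delta)=\Pr\Bigl(\Delta+\min_{1\le l\le k}Z_l<Z_0\Bigr),\qquad\text{so that}\quad d_1(\Delta)=\Phi(-\Delta/\sqrt2).$$

**Proposition 3.1 (Baselines).** *For all $k\ge1$ and $\Delta>0$, $\mathrm{err}_{\rm SQ}(k,\Delta)=d_1(\Delta)$ and $\mathrm{err}_{\rm YRWR}(k,\Delta)=d_k(\Delta)$. Their resolutions are $0$ and $1$.*

The proof is in Appendix F.

**The effects of hidden clones.** One might hope to avoid YRWR's bias by recognizing when a long list consists of equally good models. Two effects prevent this.

1. *The camouflage effect.* Suppose a producer has a strong model and a model $b$ that is $\delta$ standard errors weaker. It submits $N$ copies of the strong model and scatters about $N^{1/4}$ copies of $b$ among them. If $\delta$ is a little below $\frac12\tau_N$, the votes do not reveal that weak copies are present, and the luckiest of them look like ordinary entries. So some copy of $b$ is treated as well as a typical member of an honest list of $N$ strong models. A cloneproof mechanism must therefore treat that typical member no better than an honestly submitted $b$.

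2. *The compounding effect.* The $N^{1/4}$ hidden entries have room for nearly as many *distinct* weak models. Then $b$ itself belongs to a long run of equals in the honest list, and the same argument shows that it is already treated as worse than it is. Since $\tau_{N^{1/4}}=\frac12\tau_N$, the losses add up to $(\frac12+\frac14+\cdots)\tau_N$. Each round uses cloneproofness once and gives up $\varepsilon$ in probability.

**Theorem 3.2 (Lower bound).** *Let $h\ge1$ be an integer and $0<\theta<1-2^{-h}$.*

*(a) If $G$ is $\varepsilon$-cloneproof and consistent, then*
$$\liminf_{k\to\infty}\ \mathrm{err}_G(k,\theta\tau_k)\ \ge\ 1-h\varepsilon .$$

*(b) If $G_k$ are any mechanisms with $\mathrm{gain}_{G_k}(k)\le\varepsilon$, then*
$$\liminf_{k\to\infty}\ \mathrm{err}_{G_k}(k,\theta\tau_k)\ \ge\ \tfrac12-h\varepsilon .$$

Part (b) covers mechanisms that are tuned to a known $k$. Neither part assumes anything about withholding, or that the mechanism uses scores or respects the reported orders. The proof is in Appendix C. It rests on Lemma B.1, a finite-sample statement that holds for every $s\ge1$ once there are $k^2$ rival entries.

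**Example 3.3 (Almost all comparable pairs are inverted).** The arena behind part (a) is simple. One producer has $k$ equally good models. Every other producer has one model, worse by about $\theta\tau_k$ standard errors, where $\theta<1$. SQ inverts an expected fraction $k^{-\theta^2/2+o(1)}$ of the pairs of unequal quality. The proof shows that every consistent $0$-cloneproof mechanism inverts a fraction $1-o(1)$ of them.

### 3.1 Optimality of YRWR for every $k$

Theorem 3.2 concerns large $k$. Under the full incentive guarantee of Hays et al., there is an exact answer for each $k$.

**Theorem 3.4 (YRWR has the smallest error curve).** *Let $G$ be strongly $0$-cloneproof. Suppose there is a constant $\rho$ with $\mathrm{err}_G(2,\Delta)\le\rho\,d_1(\Delta)$ for all $\Delta>0$. Then*
$$\mathrm{err}_G(k,\Delta)\ \ge\ \mathrm{err}_{\rm YRWR}(k,\Delta)\qquad\text{for all }k\ge1\text{ and }\Delta>0 .$$

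The proof is in Appendix D. YRWR satisfies the hypothesis with $\rho=2$. Some accuracy hypothesis is needed, because ordering the producers at random has error $\frac12$, while $d_k(0)=k/(k+1)$.

Since $d_2>d_1$, no strongly $0$-cloneproof mechanism is as accurate as SQ at all gaps, even for $k=2$. At $k=9$ and error $5\%$, Dunnett's one-sided critical value is $2.42$, against $1.645$ for SQ. Every mechanism covered by the theorem then needs more than twice as many votes as SQ.

## 4 The Halving Mechanism

Fix $\varepsilon\in(0,1]$ and put $H=\lceil1/\varepsilon\rceil-1$.

> **Algorithm 1: Halving**
>
> 1. Compute $\widehat R$ and the running minima $M_j$. If $\widehat R$ does not exist, output any ranking.
> 2. For each producer $i$, independently draw $U_i$ uniform on $[0,1)$ and $\zeta_i$ with distribution function $\psi$. Set the *level* $h_i=\lfloor U_i/\varepsilon\rfloor\in\{0,\dots,H\}$.
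> 3. Give each entry $j$ of producer $i$ the score
> $$(1-2^{-h_i})\,M_j+2^{-h_i}\,\widehat R_j+\bar\sigma\,(\zeta_i-3h_i).$$
> 4. Rank by score.

**Intuition: Why halve?** Among $n$ copies of a model, the best is about $\tau_n$ standard errors too high and the worst is about $\tau_n$ too low. Averaging each score with the running minimum therefore cancels the benefit of the copies. This average is not itself cloneproof, since clones can win back what an honest entry loses to the running minimum. But the identity
$$\Bigl(1-\frac\lambda2\Bigr)M+\frac\lambda2\widehat R=(1-\lambda)M+\lambda\,\frac{M+\widehat R}{2}\tag{4.1}$$
suggests that cloning at weight $\lambda/2$ is no better than honesty at weight $\lambda$. Cloning thus moves a producer by at most one level, and a shift by one level changes the distribution of the level by only $\varepsilon$. The last term of the score absorbs fluctuations of constant order.

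### 4.1 Clone-robustness of Halving

**Theorem 4.1 (Cloneproofness).** *Halving is strongly $\varepsilon$-cloneproof.*

The proof is in Appendix E.

### 4.2 Accuracy of Halving

**Theorem 4.2 (Accuracy).** *Halving is consistent. For every integer $h\ge1$ and every $\theta>1-2^{-(h-1)}$,*
$$\limsup_{k\to\infty}\ \mathrm{err}_{\rm Halving}(k,\theta\tau_k)\ \le\ \max\{0,\,1-h\varepsilon\}.$$

Together with Theorem 3.2, this determines the trade-off.

**Corollary 4.3 (The exact price).** *Let $\varepsilon\in(0,1]$.*

- *If $1-2^{-(h-1)}<\theta<1-2^{-h}$, the smallest limiting error at gap $\theta\tau_k$ among consistent $\varepsilon$-cloneproof mechanisms is $\max\{0,1-h\varepsilon\}$.*
- *The smallest resolution of an $\varepsilon$-cloneproof mechanism is $1-2^{1-\lceil1/\varepsilon\rceil}$.*

*Halving attains both. The smallest resolution of a $0$-cloneproof mechanism is $1$, attained by YRWR.*

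The proofs are in Appendix F.

## 5 Discussion

The bias that YRWR imposes on long lists is necessary. It is forced by the fact that an honest list of equally good models cannot be told apart from a list that conceals weak clones. Halving shows exactly how much of the bias can be removed for large $k$. It is meant to establish tightness, and its added noise can make it worse than YRWR for small $k$. For realistic list lengths, Theorem 3.4 is the more relevant result.

Our bounds are worst-case, so they do not conflict with the accuracy gains that Hays et al. observe in simulations. They also assume one ranking, computed without knowledge of the leaderboards. They do not apply to the within-leaderboard variant of YRWR, which gives a platform one more reason to make its leaderboards explicit.

Two questions remain open. The first is whether adaptive allocation of votes lowers the price. The second is how the constants change if a cloned list is compared with the producer's best clone-free list in any order, instead of with its reduction.

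## A Preliminary Lemmata

In this appendix, limits are as $m\to\infty$, uniformly over $s\ge1$ and the qualities. Constants may depend on $C$. Let $B_j$ be the number of votes won by $j$, and let $\xi_j=B_j-\mathbb EB_j$. The estimate $\widehat R$ is defined up to a common shift, which affects none of our rankings.

**Lemma A.1.** *With probability $1-o(1)$, $\widehat R$ exists and can be shifted so that*
$$\max_j\bigl|\widehat R_j-R_j-\sigma_j^2\xi_j\bigr|=O\bigl(\bar\sigma\log m/\sqrt m\bigr).$$

*Proof.* The estimate exists if every nonempty proper set of entries loses at least one vote to its complement (Ford, 1957). This fails with probability at most $\sum_{a=1}^{m-1}\binom ma\psi(C)^{a(m-a)}=o(1)$. When it exists, it solves $F_j(\widehat R)=B_j$ for all $j$, where $F_j(x)=s\sum_{l\ne j}\psi(x_j-x_l)$.

Put $g_j=\sigma_j^2\xi_j$ and $y=R+g$. By Hoeffding's inequality and a union bound, $\|g\|_\infty=O(\bar\sigma\sqrt{\log m})$ with probability $1-o(1)$. Taylor expansion then gives
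$$F_j(y)-F_j(R)=s\sum_l\psi'(R_j-R_l)(g_j-g_l)+O(\log m)=\xi_j-\sum_lc_{jl}\xi_l+O(\log m),$$
where $c_{jl}=s\psi'(R_j-R_l)\sigma_l^2=O(1/m)$. The sum $\sum_lc_{jl}\xi_l$ consists of $s\binom m2$ independent centered terms of size $O(1/m)$, one per vote. It is therefore $O(\sqrt{s\log m})$ for all $j$, with probability $1-o(1)$. Since $F_j(R)+\xi_j=B_j$, we obtain
$$\|F(\widehat R)-F(y)\|_\infty=O(\sqrt s\log m).$$

Let $w=\widehat R-y$ have its maximum at $j$ and its minimum at $j'$. For large $m$, the coordinates of $y$ differ by at most $C+1$. Hence
$$\begin{aligned}\bigl[F_j(\widehat R)-F_j(y)\bigr]-\bigl[F_{j'}(\widehat R)-F_{j'}(y)\bigr]&\ge s\psi'(C+2)\sum_l\bigl(\min\{1,w_j-w_l\}+\min\{1,w_l-w_{j'}\}\bigr)\\&\ge sm\,\psi'(C+2)\min\{1,w_j-w_{j'}\}.\end{aligned}$$
So $w_j-w_{j'}=O(\log m/(m\sqrt s))$, as claimed. ∎

For the next lemma, fix a set $I$ of entries of bounded size. Define $\sigma_\circ(\cdot)$ and $\bar\sigma_\circ$ as in Section 2, but using only the entries outside $I$. They differ from $\sigma(\cdot)$ and $\bar\sigma$ by factors $1+O(|I|/m)$.

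**Lemma A.2.** *There is a vector $X$ such that $\|\widehat R-X\|_\infty=o_P(\bar\sigma)$ after a shift, with the following properties.*

1. *The coordinates outside $I$ are determined by the qualities of the entries outside $I$ and the votes between them.*
2. *For $j\in I$, $X_j=R_j+\sigma_\circ(R_j)Z_j$, where the $Z_j$ are independent standard normals, independent of those votes.*

*Moreover, $x\mapsto x+\sigma_\circ(x)z$ is nondecreasing on $[-C/2,C/2]$ whenever $|z|\le2/\bar\sigma_\circ$.*

*Proof.* Let $\xi_j^\circ$ be the centered number of wins of $j$ against entries outside $I$. Hoeffding's inequality gives $\max_j|\xi_j-\xi_j^\circ|=O_P(\sqrt{s|I|\log m})$. By Lemma A.1, $\widehat R_j=R_j+\sigma_\circ(R_j)^2\xi_j^\circ+o_P(\bar\sigma)$ uniformly in $j$. For $j\notin I$, let $X_j=R_j+\sigma_\circ(R_j)^2\xi_j^\circ$.

For $j\in I$, the variables $\sigma_\circ(R_j)\xi_j^\circ$ use disjoint sets of votes and have variance one. By the Berry–Esseen theorem they are asymptotically standard normal, uniformly. Separate quantile couplings make them $Z_j+o_P(1)$.

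Finally, $|\psi''|\le\psi'$ gives $|\sigma_\circ'|\le\sigma_\circ/2\le\bar\sigma_\circ/2$, which proves the last claim. ∎

**Lemma A.3.** *Let $\Xi=\max\bigl\{0,\ \sup_{n\ge1}\frac12(Z_n+\min_{1\le l\le n}Z_l)\bigr\}$. Then $\mathbb E\,\Xi\le3/2$.*

*Proof.* Let $v\ge2$. Take a union bound over $n$ and condition on $Z_n=z$:
$$\Pr(2\Xi>v)\le\int_{v/2}^\infty\phi(z)\sum_{n\ge1}\bigl(1-\Phi(v-z)\bigr)^{n-1}dz=\int_{v/2}^\infty\frac{\phi(z)}{\Phi(v-z)}\,dz .$$
The range $z\le v$ contributes at most $2\Phi(-v/2)$. For $z>v$, put $w=v-1\ge1$. Then $\Phi(v-z)\ge\phi(z-w)$, so this range contributes at most $\int_v^\infty e^{-wz+w^2/2}\,dz\le e^{1-v}$. The integral of $2\Phi(-v/2)+e^{1-v}$ over $[2,\infty)$ is less than $1$. Hence $\mathbb E[2\Xi]\le3$. ∎

## B Camouflage Effect Analysis

Fix $r$ *rival* entries, which are distinct models of quality $0$, divided among producers in any way. Fix one of them, $c$. Put $u=2/\sqrt{sr}$.

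One further producer is *focal*. For a vector $x$, let $P_x$ be the law of the votes and the ranking when the focal list has qualities $ux$. This law does not depend on which entries are clones. Let $D_j$ be the event that position $j$ of the focal list is ranked above $c$. For bounded $x$ of bounded length, every standard error is $(1+o(1))u$ as $r\to\infty$.

**Lemma B.1 (Camouflage).** *Fix $h\ge1$ and $0<\theta<1-2^{-h}$. There are $k_0$ and $\eta_k\to0$, depending only on $h$, $\theta$ and $C$, such that the following holds for all $k\ge k_0$, $s\ge1$, $r\ge k^2$ and all mechanisms.*

*Suppose that no focal list of length at most $k$ that withholds nothing gains more than $\varepsilon$ on a leaderboard $\{b,c\}$, where $b$ is a focal model. Then for every $a\in[0,\tau_k]$ there are $a=a_0>a_1>\dots>a_h=a-\theta\tau_k$ with*
$$\frac1k\sum_{j=1}^kP_{(a,\dots,a)}(D_j)\ \le\ P_{(a_0,\dots,a_h)}(D_{h+1})+h\varepsilon+\eta_k .$$

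*Proof.* All $o(1)$ terms are as $k\to\infty$, uniformly in $s$, $r$, $a$ and the mechanism. Put $\beta=\theta/(1-2^{-h})\in(0,1)$, and for $0\le i<h$ set
$$\delta_i=\beta\,2^{-(i+1)}\tau_k,\qquad a_{i+1}=a_i-\delta_i .$$
Then $a_h=a-\theta\tau_k$. Let $N_0=k-1$, let $N_{i+1}=\lfloor N_i^{1/4}/\log N_i\rfloor$ for $i<h-1$, and let $N_h=0$. For $i<h$ we have $\log N_i=(4^{-i}+o(1))\log k$, so
$$\delta_i^2=\bigl(\beta^2/2+o(1)\bigr)\log N_i.\tag{B.1}$$

Let $x^{(i)}$ consist of $a_0,\dots,a_{i-1}$ followed by $N_i+1$ coordinates equal to $a_i$. Its length is at most $k$ when $k$ is large. Let $W_i$ be the average of $P_{x^{(i)}}(D_j)$ over those last $N_i+1$ positions. The lemma compares $W_0$ with $W_h$, so it suffices to prove
$$W_i\le W_{i+1}+\varepsilon+o(1)\qquad(0\le i<h).\tag{B.2}$$

Fix $i$, and write $N=N_i$, $n=N_{i+1}$, $\delta=\delta_i$ and $P=P_{x^{(i)}}$. Put $q=N^{-3/4}$ and $\gamma=(\log N)^{-1/2}$. The proof of (B.2) has four steps:

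1. We define a random cloning strategy for a producer who owns $x^{(i+1)}$.
2. We show that the votes between its randomized entries are uninformative.
3. We show that the remaining votes look as they do under $P$.
4. We show that a large set of entries ranked above $c$ must contain a weak clone.

**Step 1.** Let the producer own distinct models with qualities $ux^{(i+1)}$. Call the last $n+1$ of them *weak*, and fix a weak model $b$. The producer lists its first $i+1$ models, followed by $N$ *slots*. It *marks* each slot independently with probability $q$, and fills the slots as follows.

- Unmarked slots receive copies of the model of quality $ua_i$.
- The first $n+1$ marked slots receive the weak models, in order.
- All later marked slots receive copies of $b$.

If there are at least $n+1$ marks, this list withholds nothing and its reduction is the truthful list $x^{(i+1)}$. Let $Q$ be the joint law of the marks, the votes and the ranking.

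Call the first $\lfloor\gamma N\rfloor$ slots *early* and the others *late*. The expected number of early marks is $(1+o(1))\gamma N^{1/4}$, and $n+1=o(\gamma N^{1/4})$. So there are at least $n+1$ early marks with probability $1-o(1)$. In that case every late marked slot holds a copy of $b$. Let $E$ be the event that some late marked slot is ranked above $c$. Applying the hypothesis for each such set of marks gives
$$Q(E)\le P_{x^{(i+1)}}(b\succ c)+\varepsilon+o(1).\tag{B.3}$$

**Step 2.** Define $Q'$ like $Q$, except that all votes between two slots are fair coins. Under $Q$, such a vote is biased only if exactly one of the two slots is marked. Its Kullback–Leibler divergence from a fair coin is then at most $\delta^2u^2/4=\delta^2/(sr)$. The expected number of biased votes is at most $sqN^2$. Therefore
$$\mathrm{KL}(Q\,\|\,Q')\le N^{5/4}\delta^2/r=o(1).$$
By Pinsker's inequality, $Q(E)=Q'(E)+o(1)$.

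**Step 3.** Slot $j$ takes part in $s(r+i+1)=(1+o(1))sr$ votes against entries that are not slots. Let $\Lambda_j$ be the likelihood ratio of these votes, marked versus unmarked.

All qualities are $O(\tau_ku)=o(1)$. So an unmarked slot wins each such vote with probability $p=\frac12+o(1)$, and a marked slot with probability $p'=p-(1+o(1))\delta u/4$. Under $P$, the likelihood ratio of one vote has second moment
$$1+\frac{(p-p')^2}{p(1-p)}=1+(1+o(1))\frac{\delta^2}{sr}.$$
Its logarithm has mean $-(\frac12+o(1))\delta^2/(sr)$ and variance $O(\delta^2/(sr))$. By independence and (B.1),
$$\mathbb E_P\Lambda_j^2\le N^{\beta^2/2+o(1)},\qquad\mathbb E_P\log\Lambda_j=-\Bigl(\frac{\beta^2}4+o(1)\Bigr)\log N,\qquad\mathrm{Var}_P\log\Lambda_j=O(\log N).$$

The law of all the votes under $Q'$ has density $\prod_j(1-q+q\Lambda_j)$ with respect to their law under $P$. The $\chi^2$ divergence is thus
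$$\bigl(1+q^2(\mathbb E_P\Lambda_j^2-1)\bigr)^N-1\le\exp\bigl(N^{-(1-\beta^2)/2+o(1)}\bigr)-1=o(1).$$
So every event determined by the votes and the ranking has the same probability under $P$ and $Q'$, up to $o(1)$.

**Step 4.** Call slot $j$ *typical* if $\Lambda_j\ge N^{-\beta/4}$. Since $\beta>\beta^2$, Chebyshev's inequality shows that each slot is typical with $P$-probability $1-o(1)$. Let $S$ be the set of late, typical slots that are ranked above $c$. Then $\mathbb E_P|S|\ge N(W_i-\gamma-o(1))$. Since $|S|\le N$,
$$P(|S|\ge\gamma N)\ge W_i-2\gamma-o(1)=W_i-o(1).$$
By Step 3, the same bound holds under $Q'$.

Under $Q'$, the marks are conditionally independent given the votes and the ranking, and slot $j$ is marked with probability $q\Lambda_j/(1-q+q\Lambda_j)$. This expression increases with $\Lambda_j$, so it is at least $qN^{-\beta/4}$ for a typical slot. When $|S|\ge\gamma N$, the conditional probability that $S$ contains no mark is therefore at most
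$$\exp\bigl(-\gamma N^{(1-\beta)/4}\bigr)=o(1).$$
Hence $Q'(E)\ge W_i-o(1)$. Combine this with Step 2 and (B.3), and average over the $n+1$ choices of $b$. This proves (B.2). ∎

## C Proof of Theorem 3.2

Choose $\theta'$ with $\theta<\theta'<1-2^{-h}$. We apply Lemma B.1 with $\theta'$, for a large fixed $k$, and let $r,s\to\infty$. Its hypothesis then holds with $\varepsilon+o(1)$ in place of $\varepsilon$.

**(a)** Let each rival producer have one model, and take $a=\theta\tau_k+1$. The truthful list $(a_0,\dots,a_h)$ ends with a model that is worse than $c$ by $((\theta'-\theta)\tau_k-1)u$. Therefore
$$\liminf_{r,s\to\infty}\ \frac1k\sum_{j=1}^kP_{(a,\dots,a)}(c\succ j)\ \ge\ 1-\mathrm{err}_G\bigl(h+1,\ (\theta'-\theta)\tau_k-2\bigr)-h\varepsilon-\eta_k .$$
The list $(a,\dots,a)$ is truthful for a producer with $k$ distinct models of equal quality. Each of them is eventually at least $\theta\tau_k$ standard errors better than $c$. So the left side is at most $\mathrm{err}_G(k,\theta\tau_k)$. By consistency, the right side tends to $1-h\varepsilon$ as $k\to\infty$.

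The bound is uniform in $c$. Averaging over $c$, with $\varepsilon=0$ and $h$ large, gives Example 3.3.

**(b)** Consider an arena in which all qualities are $0$, two producers have $k$ distinct models each, and the others have one. Choose an entry uniformly from each long list. One of the two producers has the higher entry with probability at least $\frac12$. Make it the focal producer. Then some entry $c$ of the other long list satisfies $\frac1k\sum_jP_{(0,\dots,0)}(D_j)\ge\frac12$.

Lemma B.1 with $a=0$ gives
$$P_{(a_0,\dots,a_h)}(D_{h+1})\ge\tfrac12-h\varepsilon-\eta_k-o(1).$$
In this truthful arena, position $h+1$ is worse than $c$ by $\theta'\tau_ku$. Hence $\mathrm{err}_{G_k}(k,\theta\tau_k)\ge\frac12-h\varepsilon-\eta_k$. The claim follows because $\eta_k$ does not depend on the mechanism. ∎

## D Proof of Theorem 3.4

We show that, when all qualities are equal, the last entry of a list can beat a rival only if every entry of the list won at least as many votes as that rival, up to a negligible event. We then change measure.

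Use the arenas of Appendix B, with one model per rival producer, but now give $c$ quality $uy$. Write $P_{x;y}$ for the resulting law. Fix $k$, and let $P_0$ be the law with $k$ focal entries and all qualities zero. Limits are as $r,s\to\infty$.

Put $X_j=u\bigl(B_j-s(m-1)/2\bigr)$ for the focal positions, and define $Y$ in the same way for $c$. By the central limit theorem, $(X,Y)$ converges in law under $P_{x;y}$ to a normal vector with mean $(x,y)$ and identity covariance. Since $2\psi(t)=e^{t/2}/\cosh(t/2)$,
$$\begin{aligned}\log\frac{dP_{x;y}}{dP_0}&=\langle x,X\rangle+yY-s\sum_{j<l}\log\cosh\frac{R_j-R_l}2\\&=\langle x,X\rangle+yY-\frac{\|x\|^2+y^2}2+o(1),\end{aligned}\tag{D.1}$$
where the $o(1)$ term is deterministic. Let $e_j$ be the $j$th unit vector.

**Lemma D.1.** *Let $A$ be a sequence of events. If $\limsup P_{-te_j;\,t}(A)\le\rho e^{-t^2}$ for all $t>0$, then $P_0(A\cap\{X_j<Y\})\to0$. If instead $\limsup P_{te_j;\,-t}(A)\le\rho e^{-t^2}$ for all $t>0$, then $P_0(A\cap\{X_j>Y\})\to0$.*

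*Proof.* For $\gamma>0$, (D.1) gives
$$P_{-te_j;\,t}(A)\ge e^{t\gamma-t^2-o(1)}\,P_0(A\cap\{Y-X_j\ge\gamma\}).$$
So $\limsup P_0(A\cap\{Y-X_j\ge\gamma\})\le\rho e^{-t\gamma}$. Let $t\to\infty$, and then let $\gamma\to0$, using that $Y-X_j$ has a continuous limit law. The second claim is symmetric. ∎

By hypothesis, a truthful arena with lists of length at most two inverts a pair with gap $2tu$ with probability at most $\rho\,\Phi(-\sqrt2\,t)+o(1)\le\rho e^{-t^2}+o(1)$. Each use of cloneproofness below is for a leaderboard consisting of $c$ and one focal model.

**Step 1: $P_0(D_k\setminus D_j)\to0$ for $j<k$.** Let $p_j$ be the probability of $D_j$ when the focal list has only $j$ entries and all qualities are zero. A producer with $j$ models can fill positions $j+1,\dots,k$ with copies of its last one. So $P_0(D_j\cup D_k)\le p_j+o(1)$. A producer with $k$ models can withhold the last $k-j$. So $p_j\le P_0(D_j)+o(1)$. The two inequalities give the claim.

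**Step 2: $P_0(D_j\cap\{X_j<Y\})\to0$ for $j\ge2$.** A producer with two models, of qualities $0$ and $-tu$, can put the weak one in position $j$ and copies of the strong one in the other $k-1$ positions. The reduction of this list is truthful. Hence
$$P_{-te_j;\,t}(D_j)\le P_{(0,-t);\,t}(D_2)+o(1)\le\rho e^{-t^2}+o(1),$$
and Lemma D.1 applies.

**Step 3: $P_0(D_1\cap\{X_1<Y\})\to0$.** A producer can withhold all its models but the first. Writing $\overline{D_1}$ for the complement of $D_1$, we get
$$P_{te_1;\,-t}(\overline{D_1})\le P_{(t);\,-t}(\overline{D_1})+o(1)\le\rho e^{-t^2}+o(1).$$
By Lemma D.1, $P_0(D_1\cap\{X_1>Y\})\to\frac12$.

Next apply the first part of Lemma D.1 to a list of length one. It gives $P_{(0);0}(D_1)\le\frac12+o(1)$. A producer with one model can submit $k$ copies of it, so $P_0(D_1)\le\frac12+o(1)$ as well. The claim follows.

**Step 4.** Steps 1–3 show that the event $A=D_k\cap\{\min_jX_j<Y\}$ satisfies $P_0(A)\to0$. Fix $\Delta'>\Delta$. Applying (D.1) at $y=-\Delta'$ and at $y=-2\Delta'$ shows that $dP_{0;-\Delta'}/dP_0$ has bounded second moment. By the Cauchy–Schwarz inequality, $P_{0;-\Delta'}(A)\to0$. Therefore
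$$\mathrm{err}_G(k,\Delta)\ \ge\ \limsup P_{0;-\Delta'}(\overline{D_k})\ \ge\ \lim P_{0;-\Delta'}\bigl(\min_jX_j<Y\bigr)=d_k(\Delta').$$
Let $\Delta'\downarrow\Delta$ and use Proposition 3.1. ∎

## E Proof of Theorem 4.1

Fix $k$, a leaderboard $L$, a focal producer with list $\ell$ and reduction $\ell'$, and the other lists. We may assume that both $\ell$ and some rival have an entry in $L$, since otherwise there is no gain. Let $\mathrm{win}_h(\ell)$ be the probability of winning $L$ given that the focal level is $h$. We will prove that, uniformly as $m\to\infty$,
$$\mathrm{win}_{h+1}(\ell)\le\mathrm{win}_h(\ell')+o(1)\qquad(0\le h<H).\tag{E.1}$$
This implies the theorem. Indeed, the level probabilities satisfy $\varepsilon=p_0\ge p_1\ge\dots\ge p_H$, so
$$\sum_{h=0}^Hp_h\,\mathrm{win}_h(\ell)\le\varepsilon+\sum_{h=0}^{H-1}p_{h+1}\,\mathrm{win}_h(\ell')+o(1)\le\varepsilon+\sum_{h=0}^Hp_h\,\mathrm{win}_h(\ell')+o(1).$$

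To prove (E.1), we pass to Gaussian scores (Step 1), compare the best scores of the two lists in expectation (Steps 2 and 3), and convert this into a comparison of probabilities (Step 4).

**Step 1.** For each of $\ell$ and $\ell'$, apply Lemma A.2 with $I$ the set of focal entries. In Algorithm 1, replace $\widehat R$ by $X$ and $\bar\sigma$ by $\bar\sigma_\circ$. This changes all scores by $o_P(\bar\sigma)$, because running minima are $1$-Lipschitz in $\ell_\infty$, $\bar\sigma_\circ/\bar\sigma=1+O(k/m)$, and $\max_i|\zeta_i|=O_P(\log m)$. The focal noise $\zeta$ has density at most $\frac14$, so win probabilities change by $o(1)$.

After the replacement, the best rival score in $L$ has the same law for both lists. It is also independent of the focal producer's normals and of $\zeta$. Put $\lambda=2^{-h}$, use primes for quantities computed from $\ell'$, and define
$$T=\max_{e}\Bigl[\Bigl(1-\frac\lambda2\Bigr)M_e+\frac\lambda2X_e\Bigr],\qquad T'=\max_{j}\bigl[(1-\lambda)M'_j+\lambda X'_j\bigr].$$
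Here $e$ ranges over the entries of $\ell$ in $L$, and $j$ over those of $\ell'$ in $L$. It suffices to show, for large $m$ and every real $t$, that
$$\Pr\bigl(T+\bar\sigma_\circ(\zeta-3)>t\bigr)\le\Pr\bigl(T'+\bar\sigma_\circ\zeta>t\bigr).\tag{E.2}$$

Couple the two lists so that each model in $\ell'$ has the same normal variable as its first copy in $\ell$, if it has one. Let
$$T^*=\max_j\bigl[(1-\lambda)M'_j+\lambda R_j\bigr].$$

**Step 2: $\mathbb ET\le\mathbb ET^*+2\bar\sigma_\circ$.** Let $e_1,e_2,\dots$ be the entries of $\ell$ in $L$, in list order, and let $Z_1,Z_2,\dots$ be their normal variables. Put $\Gamma=\max_l|Z_l|\,\mathbf 1\{|Z_l|>2/\bar\sigma_\circ\}$. This is a maximum of at most $k$ terms, so $\mathbb E\Gamma\le\frac12$ for large $m$.

Fix $n$, and let $j$ be a model of highest quality among those copied in $e_1,\dots,e_n$. The first copy of $j$ is no later than $e_n$. The same holds for every model that precedes $j$ in $\ell'$. Hence
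$$M_{e_n}\le M'_j .$$

For $l\le n$ we also have
$$X_{e_l}\le R_j+\sigma_\circ(R_j)Z_l+\bar\sigma_\circ\Gamma .$$
This follows from the last part of Lemma A.2 when $|Z_l|\le2/\bar\sigma_\circ$, and from $0<\sigma_\circ\le\bar\sigma_\circ$ otherwise. Since $M_{e_n}\le\min_{l\le n}X_{e_l}$, we obtain
$$\frac{M_{e_n}+X_{e_n}}2\le R_j+\bar\sigma_\circ(\Xi+\Gamma),$$
with $\Xi$ as in Lemma A.3, after extending $Z_1,Z_2,\dots$ to an infinite sequence. Identity (4.1) now gives $T\le T^*+\bar\sigma_\circ(\Xi+\Gamma)$. Take expectations and apply Lemma A.3.

**Step 3: $\mathbb ET^*\le\mathbb ET'$.** Let $J$ be the first position that attains the maximum in $T^*$. Then
$$T'\ge T^*+\lambda\,\sigma_\circ(R_J)\,Z'_J .$$
Suppose we increase $Z'_j$ and keep the other normals fixed. The running minima before $j$ do not change. The minimum $M'_j$ rises by some $d\ge0$, and each later running minimum rises by at most $d$. So $\mathbf 1\{J=j\}$ is nondecreasing in $Z'_j$, and therefore $\mathbb E[Z'_j\mathbf 1\{J=j\}]\ge0$. Multiplying by $\sigma_\circ(R_j)$ and summing over $j$ gives $\mathbb E[\sigma_\circ(R_J)Z'_J]\ge0$.

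**Step 4.** If $V$ is a $1$-Lipschitz function of a standard normal vector, then $\mathbb Ee^{V}\le e^{\mathbb EV+1/2}$ (Boucheron et al., 2013, Theorem 5.5). The function $\psi(\log y)=y/(1+y)$ is concave and increasing, and $\psi(-x)=1-\psi(x)$. Jensen's inequality, applied to $V$ and to $-V$, therefore gives
$$\psi\bigl(\mathbb EV-\tfrac12\bigr)\le\mathbb E\psi(V)\le\psi\bigl(\mathbb EV+\tfrac12\bigr).$$
Both $T/\bar\sigma_\circ$ and $T'/\bar\sigma_\circ$ are $1$-Lipschitz in the normals. By Steps 2 and 3,
$$\mathbb E\psi\Bigl(\frac{T-t}{\bar\sigma_\circ}-3\Bigr)\le\psi\Bigl(\frac{\mathbb ET-t}{\bar\sigma_\circ}-\frac52\Bigr)\le\psi\Bigl(\frac{\mathbb ET'-t}{\bar\sigma_\circ}-\frac12\Bigr)\le\mathbb E\psi\Bigl(\frac{T'-t}{\bar\sigma_\circ}\Bigr).$$
The outer terms are the two sides of (E.2). ∎

*Remark.* The same reduction confirms that YRWR is strongly $0$-cloneproof in the sense of Definition 2.1. With $\lambda=0$ and no noise, Step 2 gives $T\le T'$ pointwise. Each of these is a minimum of at most $k$ independent normals, and so has density $O(k/\bar\sigma)$. That bound replaces the density bound on $\zeta$ in Step 1.

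## F Additional Proofs

Consider a truthful arena with lists of length at most $k$, and a pair with $R_j-R_{j'}\ge\Delta\sigma_j>0$. Every entry $l$ up to and including $j$ in its list has $R_l\ge R_j$, so $j'$ is not among them. Apply Lemma A.2 to these entries together with $j'$, and write $Z_0$ for the normal variable of $j'$. The monotonicity statement of that lemma, together with $\sigma_\circ(R_j-\Delta\sigma_j)/\sigma_j\to1$, gives
$$\widehat R_l\ge R_j+\sigma_j\bigl(Z_l-o_P(1)\bigr),\qquad\widehat R_{j'}\le R_j+\sigma_j\bigl(Z_0-\Delta+o_P(1)\bigr).\tag{F.1}$$

*Proof of Proposition 3.1.* An inversion under SQ requires $\widehat R_j\le\widehat R_{j'}$. An inversion under YRWR requires $M_j\le\widehat R_{j'}$. By (F.1), the limiting probabilities are at most $d_1(\Delta)$ and $d_k(\Delta)$. Lemma A.2 shows that both bounds are attained when $j$ is the last of $k$ equally good models, $j'$ is alone in its list, and the gap is $(\Delta+o(1))\sigma_j$. The resolutions follow because $\max_{1\le l\le k}(-Z_l)/\tau_k\to1$ in probability. ∎

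*Proof of Theorem 4.2.* Condition on the level $g$ of the owner of $j$. Let $\zeta$ and $\zeta'$ be the noise variables of the owners of $j$ and $j'$. Put $\kappa=1/(2\sqrt{\psi'(C)})$, so that $\bar\sigma/\sigma_j\le\kappa$. The score of $j'$ is at most $\widehat R_{j'}+\bar\sigma|\zeta'|$. By (F.1), an inversion therefore requires
$$\Delta\le(1-2^{-g})\max_l(-Z_l)+V+o_P(1),\qquad V=|Z_j|+|Z_0|+\kappa\bigl(|\zeta|+|\zeta'|+3H\bigr).$$
The maximum has at most $k$ terms, and $\mathbb EV$ is bounded independently of $k$. Letting $\Delta\to\infty$ with $k$ fixed proves consistency.

Now take $\Delta=\theta\tau_k$. The maximum exceeds $\tau_k$ with probability at most $k\Phi(-\tau_k)$, which tends to zero. If $g\le h-1$, then $1-2^{-g}<\theta$, so the conditional error tends to zero as $k\to\infty$. Finally, $\Pr(g\ge h)=\max\{0,1-h\varepsilon\}$. ∎

*Proof of Corollary 4.3.* The first claim combines Theorems 3.2(a), 4.1 and 4.2.

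For the second, Theorem 4.2 with $h=H+1$ shows that Halving has resolution at most $1-2^{-H}$. The matching lower bound is trivial if $H=0$. If $H\ge1$, a mechanism of smaller resolution would be consistent. It would then contradict Theorem 3.2(a) with $h=H$, since $H\varepsilon<1$.

For $\varepsilon=0$, the same argument applies to every $h$, so the resolution is at least $1$. YRWR attains this by Proposition 3.1. ∎
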